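# Worst-Case Disagreement of Graphical Lasso and Thresholding for Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical lasso is known to select the same graph as thresholding under conditions that are expected to hold when the graph is sparse and the regularization coefficient $\lambda$ is large. This paper determines how far apart the two methods can be in that regime. For every $\lambda\in(0,1)$ and $1\le d\le n^{2/3}$, we construct an $n\times n$ correlation matrix whose graphical lasso graph is nonempty, has maximum degree at most $d$, and lies entirely among the $C_\lambda n^2/\sqrt d$ weakest correlations. Hence, for large $n$, thresholding can keep 99% of all pairs and still miss every edge of a bounded-degree solution. For $\lambda\ge3/4$, we prove a matching lower bound for all correlation matrices. With no restriction on the degree, the lowest possible rank of the strongest selected correlation, counted from the bottom, is $\Theta(n^{5/3})$ for each fixed $\lambda\in[3/4,1)$. The lower bound fails under very weak regularization: for $\lambda\le10^{-10}$, there are arbitrarily large bounded-degree examples whose $k$ edges are exactly the $k$ weakest correlations.

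**Keywords:** Graphical Lasso, Thresholding, Graphical Models, Sparse Graphs, Lower Bounds

## 1. Introduction

Sparse graphical models are often estimated by $L_1$-regularized maximum likelihood (Banerjee et al., 2008; Friedman et al., 2008; Yuan and Lin, 2007). Since this is costly in high dimensions, it is useful to know when the estimated graph can be read off the largest sample correlations. In this work, we ask how much of that agreement is guaranteed by sparsity and strong regularization alone.

Let $\Sigma$ be an $n\times n$ correlation matrix, meaning a positive semidefinite matrix with unit diagonal. Given $\lambda\in(0,1)$, *graphical lasso* is the problem

$$\underset{S\succ0}{\text{minimize}}\quad-\log\det(S)+\operatorname{trace}(\Sigma S)+\lambda\sum_{i,j}|S_{ij}|. \tag{1}$$

A second version omits the diagonal from the penalty, and all of our results hold for both. The two estimates to be compared are:

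- *Graphical Lasso:* the support graph $\mathcal G(S^{\rm opt})$ of the solution of (1). Its number of edges is denoted by $k$.
- *Thresholding:* the graph $\mathcal G(\Sigma_j)$ formed by the $j$ pairs with the largest values of $|\Sigma_{il}|$. The natural comparison takes $j=k$.

Witten et al. (2011) and Mazumder and Hastie (2012) proved that $\mathcal G(S^{\rm opt})$ has the same connected components as the graph obtained by thresholding at level $\lambda$. The edges need not agree, as noted by Luo et al. (2014). Sojoudi (2016) compared the two methods at an equal number of edges. That paper gives conditions on $S^{\rm opt}$ for the graphs to coincide (Theorems 5 and 6) or to share a prescribed number of edges (Theorems 9 and 11), and argues that the conditions hold when $\lambda$ is relatively large. Fattahi and Sojoudi (2019) and Zhang et al. (2018) derived sufficient conditions in terms of $\Sigma$, which require a gap between the retained and discarded correlations. The negative examples of Meinshausen (2008), Ravikumar et al. (2011) and Heinävaara et al. (2016) concern the recovery of the true graph. To our knowledge, the worst-case disagreement between graphical lasso and thresholding has not been determined.

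We measure the disagreement by the *reach* $R$, the rank of the strongest correlation selected by graphical lasso, counted from the weakest pair. Equivalence with thresholding forces $R=\binom n2$, while $R=k$ means that graphical lasso selects exactly the weakest pairs. For nonempty solutions, we prove the following:

- If $\lambda\ge3/4$ and the average degree is at most $d$, where $d\ge1$, then $R\ge10^{-6}n^2/\sqrt d$. Whatever the degree, $R\ge10^{-5}n^{5/3}$ (Theorem 7).
- For every $\lambda\in(0,1)$ and $1\le d\le n^{2/3}$, some solution of maximum degree at most $d$ has $R\le C_\lambda n^2/\sqrt d$ (Theorem 11).
- For $\lambda\le10^{-10}$, there are arbitrarily large solutions of bounded degree with $R=k$ (Theorem 14).

Thus no combination of a fixed $\lambda<1$ and a sufficiently large degree bound guarantees even one common edge. This does not contradict the conditional theorems above. It shows that their hypotheses cannot be replaced by sparsity and the size of $\lambda$, and for $\lambda\ge3/4$ it identifies the order of the guarantee that remains. The results concern ranks, which are all that thresholding uses. In the construction for Theorem 11, most correlations differ from one another by only $O(1/d)$.

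Section 2 contains the lower bound, the matching construction and their consequences. Section 3 treats small regularization, and Section 4 concludes.

### 1.1 Notations and Definitions

*Notations:* $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\mathbf 1_B$ is the indicator vector of a set $B$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We set $w=1+\lambda$ for problem (1) and $w=1$ for its second version, so that $1\le w\le2$. Pairs are unordered and consist of distinct indices unless stated otherwise.

**Definition 1** *The support graph $\mathcal G(M)$ of a symmetric matrix $M$ has as its edges the pairs $(i,j)$ with $M_{ij}\ne0$.*

**Definition 2** *Suppose that $\mathcal G(S^{\rm opt})$ has an edge, and let $t$ be the maximum of $|\Sigma_{ij}|$ over its edges. A pair is weak if $|\Sigma_{ij}|\le t$ and strong otherwise. The reach $R$ is the number of weak pairs.*

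Every edge is weak. The graph $\mathcal G(\Sigma_j)$ contains no edge of $\mathcal G(S^{\rm opt})$ as long as $j\le\binom n2-R$.

## 2. Main Results

### 2.1 Optimality Conditions

The following characterization is standard (Banerjee et al., 2008; Sojoudi, 2016, Lemma 3).

**Lemma 3** *A matrix $S\succ0$ is the unique solution of graphical lasso if and only if $W=S^{-1}$ has all diagonal entries equal to $w$ and, for $i\ne j$,*

$$W_{ij}=\Sigma_{ij}+\lambda\operatorname{sign}(S_{ij})\ \text{ if }S_{ij}\ne0,\qquad|W_{ij}-\Sigma_{ij}|\le\lambda\ \text{ if }S_{ij}=0. \tag{2}$$

Examples are obtained by reading these conditions backward. Given $T\succ0$, let $W$ be $w$ times the correlation matrix of a Gaussian vector with precision matrix $T$. The entries of $W^{-1}$ and $T$ have the same signs. Therefore, $\mathcal G(T)$ is the graphical lasso graph of every correlation matrix $\Sigma$ satisfying

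$$\Sigma_{ij}=W_{ij}-\lambda\operatorname{sign}(T_{ij})\ \text{ on the edges of }\mathcal G(T),\qquad|\Sigma_{ij}-W_{ij}|\le\lambda\ \text{ on all other pairs}. \tag{3}$$

For the lower bound, let $S=S^{\rm opt}$ have at least one edge, and let $u_1,\dots,u_n$ be vectors with Gram matrix $W=S^{-1}$. Set $p_{il}=-S_{il}/S_{ii}$ for $l\ne i$ and $p_{ii}=0$. Define

$$a=t-\lambda,\qquad\hat u_i=\sum_lp_{il}u_l,\qquad\nu_i=\|\hat u_i\|,\qquad q_i=\sum_{l\ne i}|S_{il}|.$$

**Lemma 4** *We have $a>0$, and:*

*(i) $\nu_i^2=w-1/S_{ii}=\sum_lp_{il}W_{il}\le a\sum_l|p_{il}|$ for every $i$;*

*(ii) $\nu_i\nu_j>a$ for every strong pair $(i,j)$;*

*(iii) $\sum_i\nu_i^2\le an/\lambda$.*

**Proof** The identity $SW=I$ says that $\langle u_i-\hat u_i,u_j\rangle$ equals $1/S_{ii}$ for $j=i$ and $0$ otherwise. This gives the equalities in (i). On an edge, (2) yields

$$\operatorname{sign}(p_{il})W_{il}=\operatorname{sign}(p_{il})\Sigma_{il}-\lambda\le a,$$

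which gives the inequality. Some $\nu_i$ is positive, so $a>0$.

A strong pair is not an edge. Hence $\langle\hat u_i,\hat u_j\rangle=W_{ij}$, and $|W_{ij}|>a$ by (2). This proves (ii).

By (i), $S_{ii}\ge1/w$ and $\nu_i^2\le awq_i$. Moreover,

$$n=\operatorname{trace}(SW)=\operatorname{trace}(S\Sigma)+(w-1)\operatorname{trace}(S)+\lambda\sum_iq_i\ge\frac{w-1}{w}\,n+\lambda\sum_iq_i.$$

Thus $\sum_iq_i\le n/(\lambda w)$, and (iii) follows. ■

### 2.2 Lower Bound on the Reach

Let $B_j$ be the set of vertices that form a weak pair with $j$. It contains all neighbors of $j$. Write

$$m=1+2R/n,\qquad q(B)=\sum_{l\in B}q_l,\qquad f_{ij}=\sum_{l\in B_j}|p_{il}|.$$

These quantities are unchanged when the signs of some variables are flipped. We first bound the total edge weight at the weak partners of a vertex.

**Lemma 5** *Assume that $\lambda\ge3/4$ and $t<1$. If $B\supseteq B_j$ for some $j$, then $q(B)\le64(|B|+m)$.*

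**Proof** Flip signs so that $\Sigma_{jl}\ge0$ for all $l$. Then $\Sigma_{ji}>t$ for every $i\notin B$. Let $\Sigma^B$ agree with $\Sigma$ on $B\times B$ and vanish elsewhere, and put

$$M=a\psi\psi^T+\mu\Sigma^B\succeq0,\qquad\psi=\mathbf 1+\tfrac18\mathbf 1_B,\qquad\mu=\frac{5a}{2t}.$$

Since $a\le a/t\le1/4$ and $t\ge3/4$, we have $\mu\le5/8$ and $M_{ii}\le\min\{1,5a\}$. By Lemma 4(i), $S_{ii}\nu_i^2+\sum_{l\ne i}S_{il}W_{il}=0$. Subtracting these identities from $\operatorname{trace}(SM)\ge0$ gives

$$\sum_i\sum_{l\ne i}|S_{il}|\gamma_{il}\le\sum_i\frac{M_{ii}-\nu_i^2}{w-\nu_i^2}, \tag{4}$$

where $\gamma_{il}=sM_{il}+\lambda-s\Sigma_{il}$ and $s=\operatorname{sign}(p_{il})$. There are three cases for an edge $(i,l)$:

- If both ends lie in $B$, then $\gamma_{il}\ge-\frac{81}{64}a+\lambda-(1-\mu)t=\frac{15}{64}a$.
- If some end lies outside $B$ and $s=1$, then $\gamma_{il}\ge a(\psi_i\psi_l-1)$. This bound equals $a/8$ when the other end lies in $B$, and $0$ otherwise.
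- If some end lies outside $B$ and $s=-1$, then positive semidefiniteness on $\{i,j,l\}$ gives $\Sigma_{il}\ge-\sqrt{1-t^2}$. Hence
$$\gamma_{il}\ge-\tfrac98a+\lambda-\sqrt{1-t^2}=\tfrac a8+\tfrac94\lambda-\left(\tfrac54t+\sqrt{1-t^2}\right)\ge\tfrac a8+\tfrac{27}{16}-\tfrac{\sqrt{41}}4\ge\tfrac a8.$$

The left side of (4) is therefore at least $a\,q(B)/8$.

On the right side, a term with $i\in B$ is at most $M_{ii}/w\le5a$. A term with $i\notin B$ satisfies

$$\frac{a-\nu_i^2}{w-\nu_i^2}\le\frac{2\sqrt a}{w-a}\,(\sqrt a-\nu_i),$$

as can be checked separately for $\nu_i\le\sqrt a$ and $\nu_i\ge\sqrt a$. We claim that

$$\sum_{i\notin B}(\sqrt a-\nu_i)\le\sqrt a\,(|B|+2m).$$

Put $n'=n-|B|$. The claim is immediate if $n'\le n/2$. Otherwise, Lemma 4(ii) gives $(\sum_{i\notin B}\nu_i)^2\ge a(n'^2-n'-2R)$. Hence $\sum_{i\notin B}\nu_i\ge\sqrt a\,(n'-1-2R/n')$, which proves the claim.

Since $w-a\ge3/4$, we conclude that $q(B)\le40|B|+\frac{64}3(|B|+2m)\le64(|B|+m)$. ■

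Next, we show that the vectors $\hat u_i$ and $\hat u_j$ of a strong pair can differ only through weak partners.

**Lemma 6** *Assume that $\lambda\ge3/4$. Let $(i,j)$ be a strong pair with $\nu_i^2,\nu_j^2\le4a$, and choose signs so that $\Sigma_{ij}>0$. Then $\|\hat u_i-\hat u_j\|\le\sqrt2\,(f_{ij}+f_{ji})$.*

**Proof** Put $v=\hat u_i-\hat u_j$ and consider $\langle\hat u_i,v\rangle=\sum_lp_{il}\langle u_l,v\rangle$. Only neighbors $l$ of $i$ contribute. They differ from $i$ and $j$, so $\langle u_l,v\rangle=W_{li}-W_{lj}$.

Let $l\notin B_j$ be such a neighbor, and choose its sign so that $\Sigma_{lj}>t$. Then $W_{lj}>a$, and positive semidefiniteness gives $\Sigma_{li}>2t^2-1$. If $p_{il}<0$, then

$$W_{li}=\Sigma_{li}+\lambda>2(\lambda+a)^2-1+\lambda\ge\tfrac78+3a>\sqrt{8a}.$$

This contradicts $W_{li}=\langle u_l,\hat u_i\rangle\le\sqrt w\,\nu_i$. Thus $p_{il}>0$ and $W_{li}\le a<W_{lj}$, so the term indexed by $l$ is negative.

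The terms with $l\in B_j$ sum to at most $\sqrt2f_{ij}\|v\|$. Symmetrically, $\langle\hat u_j,-v\rangle\le\sqrt2f_{ji}\|v\|$. Adding the two bounds proves the lemma. ■

**Theorem 7** *Let $\lambda\in[3/4,1)$, and let $\Sigma$ be any correlation matrix whose graphical lasso graph has $k\ge1$ edges. For every $d\ge\max\{1,2k/n\}$,*

$$R\ge10^{-6}\,\frac{n^2}{\sqrt d}.$$

*Moreover, $R\ge10^{-5}n^{5/3}$.*

**Proof** If there is an isolated vertex, it belongs to no strong pair by Lemma 4(ii). If there is none, then $k\ge n/2$. In both cases $R\ge n/2$, and so $nm\le4R$. For the first inequality we may assume that $n\ge8$ and $R\le n^2/32$, which implies $t<1$.

Let $\mathcal H=\{l:q_l>128\}$, and choose $j$ with $|B_j|\le m$. Lemma 5, applied to $\mathcal H\cup B_j$, gives

$$q(\mathcal H)\le64(|\mathcal H|+2m)\le\tfrac12q(\mathcal H)+128m,$$

so $q(\mathcal H)\le256m$. Put $\varphi_i=\sum_{l\in\mathcal H}|p_{il}|$. Using $S_{ii}\ge1/2$ and Lemma 5 once more,

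$$\sum_i\varphi_i\le512m,\qquad\sum_i\sum_jf_{ij}\le2\sum_jq(B_j)\le256\,nm. \tag{5}$$

For $l\notin\mathcal H$, Lemma 4(i) gives $wS_{ll}\le1+aq_l\le33$. The principal submatrix of $S$ outside $\mathcal H$ thus has norm at most $161<13^2$. Given $c\in\mathbb R^n$, let $\tilde c$ be obtained by setting its entries in $\mathcal H$ to zero. The Cauchy–Schwarz inequality gives $\|\tilde c\|^4\le(c^TWc)(\tilde c^TS\tilde c)$, and hence

$$\|\tilde c\|\le13\,\Big\|\sum_lc_lu_l\Big\|. \tag{6}$$

Call a vertex $i$ *good* if $\nu_i^2\le4a$ and its degree is at most $6d$. At most $n/3$ vertices fail the first condition, by Lemma 4(iii), and at most $n/6$ fail the second. The number of strong pairs of good vertices is therefore at least $n^2/8-n/4-R\ge n^2/16$.

Consider such a pair, with signs chosen so that $\Sigma_{ij}>0$. By Lemma 4(ii), we may assume that $\nu_i^2>a$, and then $\sum_l|p_{il}|>1$ by Lemma 4(i). Put $c_l=p_{il}-p_{jl}$. Outside $B_j\cup\mathcal H$ we have $c_l=p_{il}$. At most $6d$ of these entries are nonzero, and their magnitudes sum to at least $1-f_{ij}-\varphi_i$. By (6) and Lemma 6,

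$$1-f_{ij}-\varphi_i\le13\sqrt{12d}\,(f_{ij}+f_{ji}).$$

It follows that $1\le\varphi_i+\varphi_j+50\sqrt d\,(f_{ij}+f_{ji})$. Summing over the pairs and using (5), we obtain

$$n^2/16\le nm\,(512+12800\sqrt d)\le53248\,R\sqrt d.$$

This proves the first inequality. Since $R\ge k$ and $R\ge n/2$, it applies with $d=2R/n$, which yields the second. ■

### 2.3 Matching Construction

The construction has three ingredients:

- Almost all variables belong to a *bulk* and share a common factor, so their correlations are nearly equal.
- A fraction $O(1/\sqrt d)$ of the variables form *ports*. They pull adjacent bulk variables in opposite directions, which lowers the correlations on the edges.
- Opposite ports must repel each other. The repulsion is transmitted along long paths, which allows $\Sigma$ to be positive definite even when $\lambda$ is close to 1.

The bulk is arranged on a three-dimensional torus. Its Green function is bounded, which is also the source of long-range order in the spherical model of Berlin and Kac (1952).

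Fix $\varepsilon=10^{-6}$. For $r\ge3$, let $X=\mathbb Z_r^3$ and $K=r^3$. Let $N$ be the matrix on $X$ with entries $1/2$ on the diagonal, $1/12$ between nearest neighbors, and $0$ elsewhere.

**Lemma 8** *We have $0\preceq N\preceq I$, and:*

*(i) If $E\succ0$ is a polynomial in $N$ with $E\succeq I-N$ and $E\mathbf 1=\theta\mathbf 1$, then $E^{-1}=J/(K\theta)+E'$, where $E'\succeq0$ has entries of magnitude at most $10$.*

*(ii) If $P$ is symmetric and stochastic, and $F=\beta I-\varepsilon P$ with $2\varepsilon\le\beta\le3\varepsilon$, then $F\succ0$. Moreover, $F^{-1}\ge P/(9\varepsilon)$ entrywise, and the row sums of $F^{-1}$ are at most $1/\varepsilon$.*

**Proof** Index the Fourier basis by integer vectors $\xi$ with $-r/2<\xi_i\le r/2$. The eigenvalues of $I-N$ are $\frac13\sum_i\sin^2(\pi\xi_i/r)$, which lie between $4\|\xi\|^2/(3r^2)$ and $1$. At most $26s^2$ integer vectors have maximum norm $s\ge1$. Hence the entries of $E'$ are bounded by $\frac3{4r}\sum_{\xi\ne0}\|\xi\|^{-2}<10$. Part (ii) follows from $F^{-1}=\sum_{j\ge0}\varepsilon^jP^j/\beta^{j+1}$. ■

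Define $U$ and $P$ by

$$U=\sqrt{1-2\varepsilon}\,I+\left(\sqrt{2-\varepsilon}-\sqrt{1-2\varepsilon}\right)N,\qquad U^2=(1-2\varepsilon)I+(1+\varepsilon)P.$$

The matrix $U$ is nonnegative, with row sums below $\sqrt2$. The matrix $P$ is a convex combination of $N$ and $N^2$, with weight between $1/6$ and $1/5$ on $N^2$. In particular, $0\preceq P\preceq N$. Each row of $P$ has at most 25 nonzero entries, all larger than $10^{-3}$.

*Parameters.* Given $\lambda\in(0,1)$, set $\iota=(1-\lambda)/10$. Choose $\alpha\in(0,\iota/2]$ such that $\tau=\lambda+2\alpha$ satisfies $\tau^2<\lambda$. Then choose an integer $\ell\ge2$ and $\kappa\in(0,\alpha/4]$ such that

$$\tau^\ell<\frac{1-\tau}{1+\tau},\qquad\tau^2+\tau^\ell+2\kappa\le\lambda. \tag{7}$$

Put $g=\kappa/26$, and let $H$ be $I$ minus $g$ times the adjacency matrix of a path on $2\ell-1$ vertices. Then $\|H^{-1}\|\le2$, $\|H^{-1}-I\|\le4g$, and

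$$\rho:=g^2(H^{-1})_{1,2\ell-1}\in(0,2g^2].$$

Finally, for a large constant $C$ and a large integer $D$, set

$$h=D^{-1/2},\quad b=\lceil C\sqrt D\rceil,\quad\theta=\frac1{2KD\alpha},\quad h'=\frac h{2\rho+h},\quad\delta=1+(2-\varepsilon)h'+\theta.$$

*The precision matrix.* For each $(s,x)\in\{+,-\}\times X$, introduce a *class* of $D$ bulk variables and a *port* of $b$ variables. Let $y$ collect the bulk variables, and let $z=(z_+,z_-)$ collect the port variables. Together they form the *core*. Let $Y_s(x)$ be the sum of the class $(s,x)$ divided by $\sqrt D$, and let $Z_s(x)$ be the sum of the port $(s,x)$ divided by $\sqrt b$. Consider the quadratic form

$$\begin{aligned}\Phi={}&\delta\|y\|^2-2Y_+^TPY_-+\|z\|^2+2\rho\,z_+^Tz_-\\&-(1-\rho-h)\left(\|Z_+\|^2+\|Z_-\|^2\right)-2\sqrt h\left(Z_+^TUY_++Z_-^TUY_-\right).\end{aligned}$$

For each of the $Kb$ pairs $(z',z'')$ of corresponding coordinates of $z_+$ and $z_-$, introduce *path variables* $\eta\in\mathbb R^{2\ell-1}$ and add to $\Phi$ the term

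$$(\eta-H^{-1}c)^TH(\eta-H^{-1}c),\qquad c=g\,(z',0,\dots,0,-z'')^T. \tag{8}$$

Let $T$ be the matrix of the resulting form. The term (8) does not change the marginal distribution of the core. It contributes $-2\rho z'z''$, which cancels the direct coupling of $z'$ and $z''$. The edges of $\mathcal G(T)$ are therefore:

- all pairs between the classes $(+,x)$ and $(-,x')$ with $P_{xx'}>0$;
- all pairs between the class $(s,x)$ and the port $(s,x')$ with $U_{xx'}>0$;
- all pairs inside a port;
- a path of $2\ell$ edges from each $z'$ to the corresponding $z''$.

The entries of $T$ are negative on the first three types. The maximum degree is at most $32D$ when $b\le D$.

Let $W$ be as in (3), and let $W_{\rm c}$ be its core block. Let $Q$ be the set of port variables. Let $\Pi$ be the orthogonal projection onto the core vectors that vanish on the bulk and are constant on each port.

**Lemma 9** *If $C$ and then $D$ are sufficiently large, depending only on $\lambda$, then for every $r\ge3$ we have $T\succ0$, and the Gaussian vector with precision matrix $T$ has the following properties.*

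*(i) The variance is constant on the bulk and constant on $Q$. Both values lie in $[1/2,1+\iota]$.*

*(ii) Correlations within the bulk lie in $(\alpha/2,\alpha)$. All other correlations have magnitude at most $\kappa$.*

*(iii) Adjacent bulk variables have covariance at most $\alpha-50/D$. Each bulk variable has such a small covariance with at most $D/(90\varepsilon)$ bulk variables.*

*(iv) $W_{\rm c}\succeq w(1-\iota)^3I-\frac{12}{\iota h}\Pi$ and $\mathbf 1_Q\mathbf 1_Q^T\preceq8J+\frac{16}\alpha W_{\rm c}$.*

**Proof** The form $\Phi$ splits into two parts. The first acts on vectors that sum to zero on every class and port, where it equals $\delta\|y\|^2+\|z\|^2+2\rho z_+^Tz_-$. The second depends only on $(Y,Z)$. Put $Y_{\rm e}=(Y_++Y_-)/\sqrt2$ and $Y_{\rm o}=(Y_+-Y_-)/\sqrt2$, and define $Z_{\rm e},Z_{\rm o}$ in the same way. After completing squares, the second part becomes

$$Y_{\rm e}^TEY_{\rm e}+Y_{\rm o}^TFY_{\rm o}+(2\rho+h)\Big\|Z_{\rm e}-\frac{\sqrt h}{2\rho+h}UY_{\rm e}\Big\|^2+h\Big\|Z_{\rm o}-\frac1{\sqrt h}UY_{\rm o}\Big\|^2, \tag{9}$$

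where

$$\begin{aligned}E&=\delta I-P-h'U^2=\big(1+(1+\varepsilon)h'\big)(I-P)+\theta I,\\F&=\delta I+P-U^2=(\delta-1+2\varepsilon)I-\varepsilon P.\end{aligned}$$

As $D\to\infty$, we have $\delta\to1$ uniformly in $r$. Lemma 8 then applies to $E$ and $F$, and $T\succ0$.

*Bulk variables.* The covariance of two bulk variables in distinct classes $(s,x)$ and $(s',x')$ is

$$\alpha+\frac{E'_{xx'}+ss'(F^{-1})_{xx'}}{2D}. \tag{10}$$

For two variables in the same class, one subtracts $1/(\delta D)$ from (10). For the variance, one adds $(1-1/D)/\delta$. Thus the covariances tend to $\alpha$ and the variances tend to $1+\alpha$.

On an edge, $ss'=-1$ and $(F^{-1})_{xx'}\ge10^{-3}/(9\varepsilon)>110$, so (10) is at most $\alpha-50/D$. Conversely, a covariance this small requires $ss'=-1$ and $(F^{-1})_{xx'}\ge90$. For a given $x$, at most $1/(90\varepsilon)$ points $x'$ have this property. This proves (iii).

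*Port variables.* By (9) and Lemma 8,

$$\operatorname{Var}Z_{\rm e}(x)\le\frac{h(4D\alpha+20)}{4\rho^2}+\frac1{2\rho},\qquad\operatorname{Var}Z_{\rm o}(x)\le\frac{2/\varepsilon+1}h.$$

Hence the average of a port has variance $O(1/C)$, with a constant depending only on $\lambda$. Up to errors $O(C^{-1/2})$, a port variable therefore has variance $1/(1-\rho^2)$, covariance $-\rho/(1-\rho^2)$ with its partner, and covariance zero with the rest of the core. The variances are constant on the bulk and on $Q$ by symmetry. This proves (i), and (ii) within the core.

*Path variables.* By (8), each $\eta$ equals $H^{-1}c$ plus independent noise with covariance $H^{-1}$. The coordinates of $H^{-1}c$ have standard deviation at most $6g$. Every covariance between a path variable and another variable is thus at most $13g$ in magnitude, and all variances are at least $1/2$. This completes (ii).

*Matrix inequalities.* Let $V$ be the covariance matrix of the core. On the zero-sum vectors, $V\succeq(1-\iota)I$. By (9), $Z$ equals $\Lambda Y$ plus independent noise, where $\|\Lambda\|^2\le2/h$. Also $\operatorname{Cov}(Y)\succeq(1-\iota)I$ for large $D$. Hence

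$$\operatorname{Var}(\xi^TY+\zeta^TZ)\ge(1-\iota)\|\xi+\Lambda^T\zeta\|^2\ge(1-\iota)^2\|\xi\|^2-\frac2{\iota h}\|\zeta\|^2.$$

It follows that $V+\frac3{\iota h}\Pi\succeq(1-\iota)^2I$. Rescaling by the variances in (i) gives the first inequality in (iv).

For the second, let $\omega_i$ be $\sqrt w$ times the correlation of the core variable $i$ with the average of the bulk. Then $\omega\omega^T\preceq W_{\rm c}$. By symmetry, $\omega$ takes one value $\omega_0$ on the bulk and one value $\omega_1$ on $Q$. The bulk average has variance $\alpha$, so $\omega_0^2\ge\alpha/2$. On the other hand, $\omega_1=O(C^{-1/2})$, so we may assume that $|\omega_1|\le\omega_0/2$. Since $(1-\omega_1/\omega_0)\mathbf 1_Q=\mathbf 1-\omega/\omega_0$, we obtain

$$\mathbf 1_Q\mathbf 1_Q^T\preceq8J+\frac{8\,\omega\omega^T}{\omega_0^2}\preceq8J+\frac{16}\alpha W_{\rm c}.\qquad ■$$

It remains to find an input matrix for which this model is the solution. The last step of the proof is the usual gluing argument for positive definite completions (Grone et al., 1984).

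**Lemma 10** *Under the conditions of Lemma 9, with $C$ sufficiently large, some positive definite correlation matrix $\Sigma$ satisfies (3) and has $\Sigma_{ij}=W_{ij}+\lambda$ for every pair of bulk variables.*

**Proof** Put $\chi=\iota\alpha\lambda/16$ and take $C\ge12/(\iota\chi)$. On the core, define

$$\Sigma_{\rm c}=W_{\rm c}-(w-1+\lambda)I+\lambda J-\chi\mathbf 1_Q\mathbf 1_Q^T+\chi b\,\Pi.$$

The diagonal entries are 1. An off-diagonal entry equals $W_{ij}+\lambda-\chi$ if $i$ and $j$ lie in different ports, and $W_{ij}+\lambda$ otherwise. Thus (3) holds on the core, and all off-diagonal entries have magnitude at most $\tau$. By Lemma 9(iv),

$$\Sigma_{\rm c}\succeq(1-\iota)W_{\rm c}+\chi b\,\Pi-(w-1+\lambda)I\succeq\big(w(1-\iota)^4-(w-1+\lambda)\big)I\succ0.$$

Represent $\Sigma_{\rm c}$ as the Gram matrix of unit vectors $\sigma_i$. Assign to the midpoint of each path a new unit vector, orthogonal to all the others.

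Consider a half-path $v_0,\dots,v_\ell$ from a port variable to a midpoint. Condition (3) prescribes values $c_1,\dots,c_\ell$ on its edges, each of magnitude at most $\tau$. Let $\Gamma$ be the correlation matrix with $\Gamma_{ij}=c_{i+1}\cdots c_j$ for $0\le i<j\le\ell$. Its inverse is tridiagonal, with absolute row sums at most $(1+\tau)/(1-\tau)$. By (7), $\Gamma$ remains positive definite when $\Gamma_{0\ell}$ and $\Gamma_{\ell0}$ are replaced by zero. We can therefore realize the modified matrix by vectors

$$\sigma_{v_i}=\Gamma_{0i}\sigma_{v_0}+\Gamma_{i\ell}\sigma_{v_\ell}+\sigma_i',\qquad0<i<\ell,$$

where the $\sigma_i'$ are linearly independent and lie in a new orthogonal subspace. Do this for every half-path, and let $\Sigma\succ0$ be the Gram matrix of all the vectors.

Consider a nonadjacent pair that involves a path variable. If it consists of interior vertices $v_i$ and $v_j'$ from the two halves of one path, its entry has magnitude at most $\tau^{i+j}+\tau^{2\ell-i-j}\le\tau^2+\tau^\ell$. In every other case, the magnitude is at most $\tau^2$. The corresponding entry of $W$ has magnitude at most $2\kappa$, so (3) follows from (7). ■

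**Theorem 11** *For every $\lambda\in(0,1)$, there is a constant $C_\lambda$ with the following property. For all $n\ge2$ and $1\le d\le n^{2/3}$, there is a positive definite $n\times n$ correlation matrix whose graphical lasso graph is nonempty, has maximum degree at most $d$, and satisfies*

$$R\le C_\lambda\,\frac{n^2}{\sqrt d}.$$

**Proof** All constants in this proof depend only on $\lambda$. If $d$ is below a constant, take $\Sigma_{12}=(1+\lambda)/2$ and set the other correlations to zero. The solution has one edge, and the bound holds after enlarging $C_\lambda$.

For large $d$, put $r=\lceil(16n/d)^{1/3}\rceil\ge3$, so that $d/128\le n/K\le d/16$. The construction uses $K(2D+(2\ell+1)b)$ variables. Let $D$ be the largest integer for which this number is at most $n$. Then

$$d/512\le D\le d/32,\qquad n-2KD=O(K\sqrt D)=O(n/\sqrt d).$$

Take $\Sigma$ from Lemma 10 and add uncorrelated variables until there are $n$. By (3), the graphical lasso graph is $\mathcal G(T)$ together with isolated vertices. Its maximum degree is at most $32D\le d$.

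By Lemma 9(ii), the bulk entries of $\Sigma$ exceed $\lambda+w\alpha/2$, whereas all other edges have $|\Sigma_{ij}|\le\lambda+w\kappa$. Hence $t$ is attained on a bulk edge. Within the bulk, $\Sigma_{ij}$ is an increasing function of the covariance. By Lemma 9(iii), each bulk variable therefore has $O(D)$ weak partners in the bulk. Counting all remaining pairs as weak gives

$$R\le n(n-2KD)+O(nD)=O(n^2/\sqrt d+nd).$$

Since $d\le n^{2/3}$, the second term is at most the first. ■

### 2.4 Consequences for the Similarity Degree

Theorems 7 and 11 together determine the worst case under strong regularization.

**Corollary 12** *Fix $\lambda\in[3/4,1)$. For $n\ge2$ and $d\ge1$, the minimum reach over all nonempty graphical lasso solutions with average degree at most $d$ is*

$$\Theta\big(n^2/\sqrt d+n^{5/3}\big),$$

*with constants depending only on $\lambda$.*

**Proof** Apply Theorem 7, and apply Theorem 11 with degree bound $\min\{d,n^{2/3}\}$. ■

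The examples do not depend on ties or on exact equalities.

**Corollary 13** *For all $\lambda,\gamma\in(0,1)$, there is a number $\Delta$ such that the following holds for every sufficiently large $n$. On a nonempty open set of $n\times n$ correlation matrices, the graphical lasso graph is nonempty, has maximum degree at most $\Delta$, and shares no edge with $\mathcal G(\Sigma_j)$ for any $j\le(1-\gamma)\binom n2$. In particular, it shares no edge with $\mathcal G(\Sigma_k)$.*

**Proof** Apply Theorem 11 with $d=\Delta$, where $C_\lambda/\sqrt\Delta\le\gamma/4$. On each nonedge, move $\Sigma_{ij}$ slightly toward $W_{ij}$. The solution is unchanged, $\Sigma$ remains positive definite, and the inequalities in (2) become strict. The solution depends continuously on $\Sigma$, so its graph is now constant in a neighborhood of $\Sigma$. If the move and the neighborhood are small enough, every strong pair remains strong. Finally, $k\le\Delta n/2\le(1-\gamma)\binom n2$ for large $n$. ■

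On this open set, Theorems 9 and 11 of Sojoudi (2016) can certify no common edge, however close $\lambda$ is to 1. The set contains matrices with distinct magnitudes, as that paper assumes. It also contains, with probability tending to one as the sample size grows, the sample correlation matrix of Gaussian data drawn from any of its members.

## 3. Case Study on Small Regularization

For $\lambda\ge3/4$, Theorem 7 shows that a solution of bounded degree must outrank a positive fraction of all pairs. This section shows that some assumption on $\lambda$ is necessary. We have not optimized the constants.

**Theorem 14** *Let $0<\lambda\le10^{-10}$ and $n=64r^3$ with $r\ge3$. There is a positive definite $n\times n$ correlation matrix whose graphical lasso graph is nonempty, has maximum degree below $10^6$, and consists exactly of the $k$ weakest correlations.*

**Proof** Consider the 64 vectors $v\in\{\pm1\}^7$ with $\prod_iv_i=1$. Let $L_4$ and $L_6$ be the matrices that average over the 35 vectors at Hamming distance 4 and the 7 vectors at distance 6, respectively. At these distances, $\langle v,v'\rangle$ equals $-1$ and $-5$. The monomials of degree at most 3 form a common orthogonal eigenbasis, with the following eigenvalues (normalized Krawtchouk values):

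| Degree | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $L_4$ | $1$ | $-1/7$ | $-1/7$ | $3/35$ |
| $L_6$ | $1$ | $-5/7$ | $3/7$ | $-1/7$ |

With $X$, $N$ and $\varepsilon$ as in Section 2.3, index the variables by pairs $(v,x)$ and define

$$T=(I-3L_4+2L_6)\otimes I+\tfrac14(5L_4-L_6)\otimes(I-N)+\tfrac{7\varepsilon}4(L_4-L_6)\otimes(2I-N)+\tfrac\varepsilon nI.$$

In degree 0, this matrix acts as $I-N+\frac\varepsilon nI$. In degree 1, it acts as $F=\varepsilon(2I-N)+\frac\varepsilon nI$. In degrees 2 and 3, its eigenvalues lie in $[16/35,3]$. Hence $0\prec T\preceq3I$, and Lemma 8(i) gives

$$\left|(T^{-1})_{(v,x),(v',x')}-\frac1\varepsilon-\frac{\langle v,v'\rangle}{64}(F^{-1})_{xx'}\right|\le\frac{10}{64}+\frac{35}{16}<3. \tag{11}$$

Together with Lemma 8(ii), this shows that all entries of $T^{-1}$ lie in $(0,2/\varepsilon)$. Its diagonal is constant by symmetry.

Let $\mathcal G^*$ be the graph of all pairs whose entry in $T^{-1}$ is at most $1/\varepsilon-10$. On an edge of $\mathcal G(T)$, we have $\langle v,v'\rangle\le-1$ and $(F^{-1})_{xx'}\ge1/(108\varepsilon)$. By (11), $\mathcal G(T)\subseteq\mathcal G^*$. Conversely, an edge of $\mathcal G^*$ requires $(F^{-1})_{xx'}\ge89$. The maximum degree of $\mathcal G^*$ is therefore at most $64/(89\varepsilon)<10^6$.

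The correlation matrix associated with $T$ is at least $(\varepsilon/6)I$ in the semidefinite order. Replace each zero entry of $T$ on $\mathcal G^*$ by a negative number of sufficiently small magnitude. Then $\mathcal G(T)=\mathcal G^*$, and by continuity the matrix $W$ in (3) has the following properties:

- its entries are positive, and $W\succeq(\varepsilon/7)I$;
- its entry on every edge is smaller than its entry on every nonedge.

Let $A$ be the adjacency matrix of the positive off-diagonal entries of $T$. Its degrees are at most $42\cdot7=294$. Set

$$\Sigma=W-(w-1+\lambda)I+\lambda J-2\lambda A.$$

This matrix has unit diagonal, satisfies (3), and obeys $\Sigma\succeq(\varepsilon/7-590\lambda)I\succ0$. On the edges, $|\Sigma_{ij}|\le W_{ij}+\lambda$. On the nonedges, $\Sigma_{ij}=W_{ij}+\lambda$. Every nonedge is therefore strong, and $R=k$. ■

## 4. Conclusions

This paper studies how much graphical lasso can disagree with thresholding when its solution is sparse. For every fixed $\lambda\in(0,1)$, a solution of maximum degree at most $d\le n^{2/3}$ can be confined to the weakest $O(1/\sqrt d)$ fraction of all pairs. For $\lambda\ge3/4$, this order is optimal, and the smallest reach of any nonempty solution is $\Theta(n^{5/3})$. For $\lambda\le10^{-10}$, a bounded-degree solution can consist exactly of the weakest pairs. Any general guarantee of similarity between the two methods must therefore use information about the data beyond sparsity and the size of $\lambda$. The order of the minimum reach for $10^{-10}<\lambda<3/4$ remains open.

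## References

O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9:485–516, 2008.

T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Physical Review*, 86:821–835, 1952.

S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: Equivalence and closed-form solutions. *Journal of Machine Learning Research*, 20(10):1–44, 2019.

J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.

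S. Luo, R. Song, and D. Witten. Sure screening for Gaussian graphical models. arXiv:1407.7819, 2014.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794, 2012.

N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters*, 78(7):880–884, 2008.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

S. Sojoudi. Equivalence of graphical lasso and thresholding for sparse graphs. *Journal of Machine Learning Research*, 17(115):1–21, 2016.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20(4):892–900, 2011.

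M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94(1):19–35, 2007.

R. Y. Zhang, S. Fattahi, and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. In *Proceedings of the 35th International Conference on Machine Learning*, PMLR 80, 2018.
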